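# RANDOM-WALK BOUNDS ON THE MIXING TIME OF PARENT RESAMPLING FOR TUMOR PHYLOGENIES AND OTHER ARBORESCENCES

Claude

*Autonomous unpublished manuscript*

A simple way to sample rooted spanning trees of a weighted directed graph is to pick a node repeatedly and resample its parent. Pennington, Smith, Shackney and Schwartz used this chain for tumor phylogenies. They stated that from a tree $S$ of probability $\pi_S$ it reaches variation distance $\epsilon$ in $O(n\phi(\ln\epsilon^{-1}+\ln\pi_S^{-1}))$ steps, where $n$ counts nodes and $\phi$ is the largest ratio of two mutation probabilities. We show that this statement can fail by an exponential factor within their model, and we prove a replacement valid for every weighted directed graph reachable from its root. The relaxation time is at most $13n/(1-\rho)$, where $\rho$ is the spectral radius of the child-to-parent random walk killed at the root. The mixing bound therefore holds with $1/(1-\rho)$ in place of $\phi$. As a function of $n$ and $\rho$, the relaxation bound is optimal up to the factor 13. It gives polynomial mixing on all connected unweighted Eulerian digraphs. If every node receives a fixed positive fraction of its incoming weight from outside its strongly connected component, we further prove $O(n\log n)$ mixing from every starting tree, with no other restriction on degrees or weights.

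## 1. INTRODUCTION

The cell states seen in a tumor can be arranged into many evolutionary trees, and estimating mutation rates requires an average over them. Pennington et al. [17] model these trees as the arborescences (rooted directed spanning trees) of a graph of possible mutations, each weighted by the product of its edge weights. They compute the average with a Markov chain $H$ that changes one parent at a time. Their Theorem 2.2 asserts that $H$ mixes in $O(n\phi(\ln\epsilon^{-1}+\ln\pi_S^{-1}))$ steps, whatever the frequencies of the cell states. The canonical path argument given there relies on an unproved bound for the mass routed through a transition. The usual way to obtain such a bound is to encode two trees by an intermediate tree and the leftover edges, but here the leftover edges can contain cycles.

Much is known about sampling arborescences by other means. There are exact samplers based on determinants [13] and on random walks [1, 7, 18], as well as a parallel sampler [3]. For undirected graphs, the basis-exchange walk mixes in nearly linear time [4], but one of its steps can reverse a long path and so change many parents. Arborescences are common bases of two matroids, and approximate counting algorithms for such bases have recently appeared [11, 16]. The graph of single-parent changes has itself been studied in connection with Gray codes [6]. These results do not bound the mixing time of $H$. We know of no earlier valid polynomial bound for $H$ even on the class of unweighted Eulerian digraphs.

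**Our contributions:** We bound the convergence of $H$, a chain on exponentially many trees, by that of one random walk on the nodes. The walk moves from a node to a candidate parent chosen in proportion to edge weight, and is killed at the root. If $\rho$ is its spectral radius, then $H$ has relaxation time at most $13n/(1-\rho)$ and reaches variation distance $\epsilon$ within

$$\left\lceil \frac{13\,n}{1-\rho}\Big(\ln\epsilon^{-1}+\tfrac12\ln\pi_S^{-1}\Big)\right\rceil$$

steps (Theorem 2.4). If each step of the walk leaves the current strongly connected component with probability at least $\delta$, then $O(\delta^{-2}\ln(e/\delta)\,n\ln(n/(\delta\epsilon)))$ steps suffice from any tree (Theorem 2.6). Weighted cycles show that the general bound is tight up to constants (Theorem 3.3). Finally, we give inputs to the tumor model with $\phi=1$ and $\pi_S\ge 3/10$ on which $H$ needs exponential time (Theorem 3.4), so the parameter $\phi$ has to be replaced.

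## 2. METHODS

Our method reveals a random tree in stages and bounds the information gained at each stage by a random path of moves of $H$. Decomposing variance or entropy in this way is the martingale method of Lu and Yau [15], and an instance of the localization schemes of Chen and Eldan [12]. Its combination with random paths between coupled states is the transport flow approach of Chen et al. [10]. Revealing whole ancestral lines is taken from Wilson's algorithm [18].

Two further ingredients give our bounds. One is a path of moves along which every intermediate tree is exactly stationary. The other is a random order of revelation, weighted by a left Perron-type vector, which in the variance bound cancels the cost of the path's length.

### 2.1. Input Data

The input is a finite directed graph $G=(V,E)$ without loops, with positive edge weights $w$ and a root $r$ from which every node is reachable. Let $U=V\setminus\{r\}$ and $n=|U|\ge1$. An edge $(v,u)$ makes $v$ a *candidate parent* of $u$. For $u\in U$ set

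$$P(u,v)=\frac{w(v,u)}{\sum_{v'}w(v',u)},$$

with $w=0$ on non-edges. Let $Q$ be the restriction of $P$ to $U\times U$, and let $\rho$ be the spectral radius of $Q$. The walk with transition probabilities $P$ reaches $r$ almost surely, so $\rho<1$.

In the tumor model [17], the nodes are cell states $(i,j)$ with $i$ copies of a chromosome and $j$ copies of a gene, and $r=(2,2)$. Among the states present, edges lead from $(i,j)$ to

- $(i,j+1)$ and $(i,j-1)$, by gene gain and gene loss;
- $(2i,2j)$, by chromosome duplication;
- $(i-1,j')$ with $j'\le j$, by chromosome loss.

The weight is $w(v,u)=f_v\,p_{(v,u)}$, where $f_v$ is the frequency of $v$ and $p_{(v,u)}$ is the prior probability of the edge's type. The largest ratio of two of the four priors is $\phi$. This special structure is used only in Section 3.

### 2.2. Probability Model

A *tree* $T$ assigns to each $u\in U$ a candidate parent $T(u)$ without creating a cycle. Its probability is proportional to $\prod_u w(T(u),u)$. Equivalently,

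$$\pi_T=Z^{-1}\prod_{u\in U}P(u,T(u)),\qquad 0<Z\le 1. \tag{1}$$

The *ancestral line* of $y$ is the sequence $\gamma_y=(y,T(y),T(T(y)),\dots,r)$. A candidate parent $v$ is *legal* for $u$ in $T$ if it is not a descendant of $u$. In that case, changing the parent of $u$ to $v$ gives a tree $T^{u\to v}$. Let $W_u(T)\le1$ be the sum of $P(u,v)$ over the legal $v$. It does not depend on $T(u)$.

A step of $H$ picks $u\in U$ uniformly and moves to $T^{u\to v}$ with probability $P(u,v)/W_u(T)$ for each legal $v$.

For a function $h$ on trees, write $\mathbb E h$ and $\operatorname{Var}h$ for its mean and variance under $\pi$. For $h\ge0$, write $\operatorname{Ent}h=\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh$. A subscript $u$ denotes the same quantity conditioned on all parents other than $T(u)$. Thus $H=\frac1n\sum_u\mathbb E_u$ is an average of orthogonal projections in $L^2(\pi)$, so it is reversible and has nonnegative eigenvalues. Expressing a variance through two independent samples gives

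$$\mathbb E_u\sum_{v\text{ legal}}P(u,v)\big(h(T^{u\to v})-h(T)\big)^2=2W_u\operatorname{Var}_uh\le2\operatorname{Var}_uh. \tag{2}$$

The *relaxation time* $t_{\rm rel}$ is the inverse spectral gap of $H$. It is the least constant such that $\operatorname{Var}h\le\frac{t_{\rm rel}}n\sum_u\mathbb E\operatorname{Var}_uh$ for all $h$. For $0<\epsilon\le1/2$, let $\tau_S(\epsilon)$ be the first time at which the chain started at $S$ is within variation distance $\epsilon$ of $\pi$. The standard spectral estimate [14] bounds that distance at time $t$ by $\frac12\pi_S^{-1/2}e^{-t/t_{\rm rel}}$. Hence

$$\tau_S(\epsilon)\le\big\lceil t_{\rm rel}\big(\ln\epsilon^{-1}+\tfrac12\ln\pi_S^{-1}\big)\big\rceil. \tag{3}$$

We also use a fact about a nonnegative square matrix $A$. If $s$ exceeds its spectral radius, then the row vector $\mu=\sum_{k\ge0}s^{-k}\mathbf 1A^k$ satisfies

$$\mu>0\quad\text{and}\quad\mu A\le s\mu\quad\text{entrywise.} \tag{4}$$

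### 2.3. Overwriting a Tree with a Walk

A *pinning* $\sigma$ is the restriction of some tree to a subset of $U$. The nodes of that subset are *pinned*, and the other nodes of $U$ are *free*. Let $\pi^\sigma$ be $\pi$ conditioned on extending $\sigma$, with corresponding operators $\mathbb E^\sigma$, $\operatorname{Var}^\sigma$ and $\operatorname{Ent}^\sigma$. For free $u$, the law of $T(u)$ given all other parents is the same under $\pi^\sigma$ as under $\pi$.

For $v\in V$, let $\hat v$ be the first node that is free or equal to $r$ on following pinned parents from $v$. In particular, $\hat v=v$ when $v$ is not pinned. The *$\sigma$-walk* from a node $y$, which is free or the root, is the random sequence

$$\omega=(x_0,v_0,x_1,v_1,\dots,x_\ell).$$

Here $x_0=y$, the node $v_k$ is drawn from $P(x_k,\cdot)$, $x_{k+1}=\hat v_k$, and $\ell$ is the first time that $x_\ell=r$. The walk ends almost surely, because following any tree that extends $\sigma$ leads to $r$.

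Given a tree $S$ extending $\sigma$, define $S^\omega$ as follows. Each node $x\in\{x_0,\dots,x_{\ell-1}\}$ receives the parent $v_k$, where $k$ is the last time that $x_k=x$. All other nodes keep their parents from $S$.

The first lemma is a form of the classical argument for the Markov chain tree theorem [1, 2, 7]; see [9] for its analogue for rotor walks. We include the proof because we need it under pinning.

**Lemma 2.1.** *The assignment $S^\omega$ is a tree extending $\sigma$, and the ancestral line of $y$ in it is determined by $\omega$ and $\sigma$. If $S\sim\pi^\sigma$ is independent of $\omega$, then $S^\omega\sim\pi^\sigma$.*

**Proof.** The case $y=r$ is trivial, so let $y$ be free. From a visited node with last visit $k$, the parents in $S^\omega$ lead through pinned nodes to $x_{k+1}$. That node is the root or has a later last visit. Every visited node therefore leads to $r$, along a line determined by $\omega$ and $\sigma$. Any other node follows $S$ until it meets a visited node or $r$. This proves the first sentence.

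For the second, let $N$ consist of the free nodes and $r$. For this proof only, give $r$ the single choice $y$, with $P(r,y)=1$. Consider pairs $(F,z)$, where $z\in N$ is called the *tip* and $F$ assigns to each $x\in N\setminus\{z\}$ a choice $F(x)$ with $P(x,F(x))>0$. We require that iterating $x\mapsto\widehat{F(x)}$ lead from every node to $z$. Give such a pair the weight

$$M(F,z)=\prod_{x\in N\setminus\{z\}}P(x,F(x)).$$

Define an auxiliary chain on these pairs. The tip $x$ draws a choice $v$ from $P(x,\cdot)$. Then $\hat v$ becomes the tip, and its choice is erased.

We claim that $M$ is invariant. Fix $(F',z)$ and add to $F'$ a choice $v'$ at $z$. The resulting map on $N$ has exactly one cycle, possibly a loop, and this cycle contains $z$. Let $x$ precede $z$ on the cycle, and let $v$ be the choice at $x$. Erasing that choice gives a valid pair $(F,x)$, from which the draw $v$ leads to $(F',z)$. Every step into $(F',z)$ arises in this way from exactly one $v'$, namely the choice that the step erases. Moreover,

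$$M(F,x)P(x,v)=M(F',z)P(z,v').$$

Summing over $v'$ proves invariance.

The pairs with tip $r$ are the trees extending $\sigma$, and on them $M$ is proportional to $\pi^\sigma$. The auxiliary chain reaches this set almost surely from every pair. So $\pi^\sigma$ is invariant for the chain observed only at its visits to the set. Between two such visits, the tip moves to $y$ and performs a $\sigma$-walk $\omega$, which turns $S$ into $S^\omega$. □

We next pass from $S$ to $S^\omega$ by moves of $H$, reading the walk backward. Let $S_k$ be $S$ overwritten by the suffix $(x_k,v_k,\dots,x_\ell)$, so that $S_\ell=S$ and $S_0=S^\omega$. For a function $h$, put $D_k=h(S_k)-h(S_{k+1})$ for $k<\ell$ and $D_k=0$ for $k\ge\ell$. Then

$$h(S^\omega)-h(S)=\sum_{k\ge0}D_k.$$

From now on, $S\sim\pi^\sigma$ is independent of $\omega$ whenever this construction is used.

**Lemma 2.2.** *For $k<\ell$, we have $D_k=0$ unless $k$ is the last visit to $x_k$. On the event $k<\ell$,*

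$$\mathbb E\big[D_k^2\mid x_0,\dots,x_k\big]\le2\,\mathbb E^\sigma\operatorname{Var}_{x_k}h.$$

**Proof.** If $x_k$ is visited again, then $S_k=S_{k+1}$. Otherwise $S_k$ is obtained from $S_{k+1}$ by giving $x_k$ the parent $v_k$. This parent is legal, since $S_k$ is a tree. In both cases,

$$D_k^2\le\mathbf 1[v_k\text{ is legal for }x_k\text{ in }S_{k+1}]\,\big(h(S_{k+1}^{\,x_k\to v_k})-h(S_{k+1})\big)^2.$$

Given $(x_0,v_0,\dots,x_k,v_k)$, the rest of $\omega$ is a $\sigma$-walk from $x_{k+1}$ independent of $S$. By Lemma 2.1, the conditional law of $S_{k+1}$ is $\pi^\sigma$. Now average over $v_k\sim P(x_k,\cdot)$ and apply (2). □

The same coupling controls what is learned by revealing an ancestral line.

**Lemma 2.3.** *Let $X$ be a function of $\gamma_y$, and let $J$ be a jointly convex function of two variables. Then*

$$\mathbb E^\sigma J\big(\mathbb E^\sigma[h\mid X],\,\mathbb E^\sigma h\big)\le\mathbb E\,J\big(h(S^\omega),h(S)\big).$$

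**Proof.** Evaluate $X$ at the tree $S^\omega$, which has law $\pi^\sigma$. The conditional mean of $h(S^\omega)$ given $X$ is then $\mathbb E^\sigma[h\mid X]$. By Lemma 2.1, $X$ is a function of $\omega$, so the conditional mean of $h(S)$ given $X$ is $\mathbb E^\sigma h$. Apply Jensen's inequality. □

### 2.4. Mixing on Arbitrary Graphs

Our main result is a weighted Poincaré inequality, from which the mixing bound follows.

**Theorem 2.4.** *For every input as in Section 2.1, every positive row vector $\mu$ on $U$ and every function $h$ on trees,*

$$\operatorname{Var}h\le13\sum_{u\in U}\frac{\big(\mu(I-Q)^{-1}\big)_u}{\mu_u}\;\mathbb E\operatorname{Var}_uh. \tag{5}$$

*Consequently, for every starting tree $S$,*

$$t_{\rm rel}\le\frac{13\,n}{1-\rho}\qquad\text{and}\qquad\tau_S(\epsilon)\le\left\lceil\frac{13\,n}{1-\rho}\Big(\ln\epsilon^{-1}+\tfrac12\ln\pi_S^{-1}\Big)\right\rceil.$$

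**Proof.** *Step 1: revealing the tree.* For $Y\subseteq U$, let $\sigma_Y$ be the restriction of $T\sim\pi$ to the nodes of $Y$ and all their non-root ancestors. For a possible value $\sigma$, the event $\sigma_Y=\sigma$ is exactly the event that $T$ extends $\sigma$. Put $\Phi(Y)=\mathbb E\operatorname{Var}(h\mid\sigma_Y)$. Then $\Phi(\emptyset)=\operatorname{Var}h$ and $\Phi(U)=0$. Knowing $\sigma_{Y\cup\{y\}}$ is the same as knowing $\sigma_Y$ and $\gamma_y$, so the law of total variance gives

$$\Phi(Y)-\Phi(Y\cup\{y\})=\sum_\sigma\Pr\{\sigma_Y=\sigma\}\,\operatorname{Var}^\sigma\big(\mathbb E^\sigma[h\mid\gamma_y]\big). \tag{6}$$

Give each $y\in U$ an independent exponential clock of rate $\mu_y$, and let $Y_t$ be the set of nodes whose clocks have rung by time $t$. Integrating the derivative of $\mathbb E\Phi(Y_t)$ gives

$$\operatorname{Var}h=\int_0^\infty\sum_{y\in U}\mu_y\,\mathbb E\big[\Phi(Y_t)-\Phi(Y_t\cup\{y\})\big]\,dt. \tag{7}$$

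*Step 2: the cost of one line.* For $t,m>0$, define

$$\psi_t(m)=\sqrt{t/m}\;e^{-tm/2},\qquad c_0=\int_0^\infty s^{-1/2}e^{-s/2}\,ds=\sqrt2\,\Gamma(\tfrac12).$$

The function $\psi_t$ is decreasing, and $2c_0^2=12.56\ldots<13$. The substitution $s=tm$ shows that

$$\int_0^\infty\psi_t(m)\,dm=c_0\qquad\text{and}\qquad\int_0^\infty\frac{e^{-tm}}{\psi_t(m)}\,dt=c_0. \tag{8}$$

For a sequence $\eta=(u_0,\dots,u_k)$ in $U$ with $k\ge0$, let $Q(\eta)=\prod_{i<k}Q(u_i,u_{i+1})$. Let $\mu[\eta]$ be the sum of $\mu$ over the *distinct* nodes of $\eta$. We write $\eta:y\to u$ if $u_0=y$ and $u_k=u$.

Fix $t>0$, a set $Y$, a node $y$ and a possible value $\sigma$ of $\sigma_Y$. If $y$ is pinned, then $\sigma$ determines $\gamma_y$ and the corresponding term of (6) vanishes. Otherwise, run the $\sigma$-walk from $y$ and put $m_k=\mu[(x_0,\dots,x_k)]$ for $k<\ell$.

Let $k_1<\dots<k_p$ be the last-visit times of the visited free nodes. Set $s_i=\sum_{j\le i}\mu_{x_{k_j}}$, with $s_0=0$. The nodes $x_{k_1},\dots,x_{k_i}$ are distinct and have all been visited by time $k_i$, so $s_i\le m_{k_i}$. Since $\psi_t$ is decreasing,

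$$\sum_{i=1}^p\mu_{x_{k_i}}\psi_t(m_{k_i})\le\sum_{i=1}^p(s_i-s_{i-1})\psi_t(s_i)\le c_0.$$

Only last visits contribute to $\sum_kD_k$. The Cauchy–Schwarz inequality therefore yields

$$\big(h(S^\omega)-h(S)\big)^2\le c_0\sum_{k<\ell}\frac{D_k^2}{\mu_{x_k}\psi_t(m_k)}. \tag{9}$$

The $k$th denominator depends only on $x_0,\dots,x_k$, so Lemma 2.2 applies to each term.

The pinning $\sigma$ consists of whole ancestral lines, so $\hat v=r$ for every pinned $v$. Hence, for a sequence $\eta$ of $k+1$ free nodes starting at $y$, the probability that $k<\ell$ and $(x_0,\dots,x_k)=\eta$ is $Q(\eta)$. Combining (9), Lemma 2.2 and Lemma 2.3 with $J(a,b)=(a-b)^2$, we get

$$\operatorname{Var}^\sigma\big(\mathbb E^\sigma[h\mid\gamma_y]\big)\le2c_0\sum_{u\in U}\frac{\mathbb E^\sigma\operatorname{Var}_uh}{\mu_u}\sum_{\substack{\eta:y\to u\\ \eta\text{ avoids }Y}}\frac{Q(\eta)}{\psi_t(\mu[\eta])}.$$

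Here we have enlarged the sum from sequences of free nodes to all sequences avoiding $Y$, which only adds nonnegative terms. The inner sum no longer depends on $\sigma$. Averaging as in (6) gives

$$\Phi(Y)-\Phi(Y\cup\{y\})\le2c_0\sum_{u\in U}\frac{\mathbb E\operatorname{Var}_uh}{\mu_u}\sum_{\substack{\eta:y\to u\\ \eta\text{ avoids }Y}}\frac{Q(\eta)}{\psi_t(\mu[\eta])}. \tag{10}$$

*Step 3: averaging over the clocks.* A fixed sequence $\eta$ avoids $Y_t$ with probability $e^{-t\mu[\eta]}$. Substitute (10) into (7). All terms are nonnegative, so we may integrate over $t$ first. By (8), the integral equals $c_0$ for every $\eta$, regardless of its length. Thus

$$\operatorname{Var}h\le2c_0^2\sum_{u\in U}\frac{\mathbb E\operatorname{Var}_uh}{\mu_u}\sum_{y\in U}\mu_y\sum_{\eta:y\to u}Q(\eta).$$

The innermost sum is $\sum_kQ^k(y,u)=(I-Q)^{-1}(y,u)$. This proves (5).

Finally, for $\rho<s<1$, take $\mu$ from (4) with $A=Q$. Then $\mu(I-Q)^{-1}\le\mu/(1-s)$, so $t_{\rm rel}\le13n/(1-s)$. Let $s$ decrease to $\rho$ and apply (3). □

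### 2.5. Mixing from the Worst Starting Tree

The term $\ln\pi_S^{-1}$ is often of order $n$, and very small weights can make it arbitrarily large. We can remove it under an additional hypothesis. For $u\in U$, let $K(u)$ be the strongly connected component of $u$ in $G-r$. For $0<\delta\le1$, call the input *$\delta$-escaping* if

$$\sum_{v\in V\setminus K(u)}P(u,v)\ge\delta\qquad\text{for every }u\in U.$$

We will prove approximate tensorization of entropy, in the sense of Caputo, Menz and Tetali [8], for such inputs. The next inequality lets us avoid any dependence on the smallest edge weight. Let $\Psi(a,b)=a\ln(a/b)-a+b$, which is nonnegative and jointly convex for $a,b>0$.

**Lemma 2.5.** *If $a,b,c>0$, $B\ge1$ and $b\le Bc$, then*

$$(\sqrt a-\sqrt c)^2\le\Psi(a,c)\le2\Psi(a,b)+(4+2\ln B)(\sqrt a-\sqrt c)^2.$$

**Proof.** Put $s=\sqrt{a/c}$, so that $\Psi(a,c)/c=2s^2\ln s-s^2+1$. The first inequality follows from $\ln s\ge1-1/s$.

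For the second, let

$$R(s)=\big(2+2\max\{\ln s,0\}\big)(s-1)^2-(2s^2\ln s-s^2+1).$$

We have $R(1)=0$. For $s<1$, $R'(s)=4(s-1-s\ln s)\le0$. For $s>1$, the bound $\ln s\le s-1$ gives $R'(s)=6s-8+2/s-4\ln s\ge2(s-1)^2/s$. Hence $R\ge0$, which settles the case $s\le eB$. If $s>eB$, then

$$\Psi(a,b)\ge a\ln\frac{a}{eb}\ge a\ln\frac{s^2}{eB}\ge a\ln s\ge\tfrac12\Psi(a,c).\qquad\square$$

**Theorem 2.6.** *Suppose that the input is $\delta$-escaping, and let $C=34\,\delta^{-2}\ln(e/\delta)$. Then every $h\ge0$ satisfies*

$$\operatorname{Ent}h\le C\sum_{u\in U}\mathbb E\operatorname{Ent}_uh. \tag{11}$$

*For every starting tree $S$,*

$$\tau_S(\epsilon)\le\Big\lceil n\ln\frac{2n}\epsilon\Big\rceil+\Big\lceil Cn\ln\frac{2n\ln(e/\delta)}{\epsilon^2}\Big\rceil.$$

**Proof.** By continuity, it suffices to prove (11) for $h>0$. Fix a pinning $\sigma$ with at least one free node, and put $e_u=\mathbb E^\sigma\operatorname{Ent}_uh$ for free $u$.

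*Step 1: consequences of the hypothesis.* A candidate parent of $u$ outside $K(u)$ cannot be a descendant of $u$. Hence $W_u\ge\delta$ in every tree.

The $\sigma$-walk travels backward along paths of $G$, so it never returns to a component that it has left. Each step leaves the current component with probability at least $\delta$. Its transition matrix $Q_\sigma$ on the free nodes is therefore block triangular, and the diagonal blocks have row sums at most $1-\delta$. Its spectral radius is thus at most $1-\delta<(1-\delta/2)^2$. By (4), there is a probability vector $\mu$ on the free nodes with

$$\mu Q_\sigma\le(1-\delta/2)^2\mu. \tag{12}$$

Next, let $y$ be free, and let $v$ be a parent of $y$ that has positive probability under $\pi^\sigma$. Then $\hat v\ne y$. The $\sigma$-walk from $y$ first chooses $v$ with probability $P(y,v)$. After that, either it has already left $K(y)$, or it leaves on its next step with probability at least $\delta$. If it leaves in one of these ways, then $S^\omega(y)=v$. By Lemma 2.1,

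$$\pi^\sigma\{T(y)=v\}\ge\delta P(y,v). \tag{13}$$

*Step 2: the cost of one parent.* For free $y$, define

$$a_y=\mathbb E^\sigma[h\mid T(y)],\qquad b_y=\mathbb E^\sigma[\mathbb E_yh\mid T(y)],\qquad c=\mathbb E^\sigma h.$$

The function $\mathbb E_yh$ depends only on the other parents. Given those, the probability that $T(y)=v$ is at most $P(y,v)/\delta$. Together with (13), this shows that $b_y\le\delta^{-2}c$. Joint convexity gives

$$\mathbb E^\sigma\Psi(a_y,b_y)\le\mathbb E^\sigma\Psi(h,\mathbb E_yh)=e_y.$$

Apply Lemma 2.5 with $B=\delta^{-2}$, and then Lemma 2.3 with the convex function $J(a,c)=(\sqrt a-\sqrt c)^2$. With $\omega$ the $\sigma$-walk from $y$, we obtain

$$\operatorname{Ent}^\sigma a_y=\mathbb E^\sigma\Psi(a_y,c)\le2e_y+4\ln(e/\delta)\,\mathbb E\Big(\sqrt{h(S^\omega)}-\sqrt{h(S)}\Big)^2. \tag{14}$$

Now draw $y$ from $\mu$, and define the differences $D_k$ using the function $\sqrt h$. The first inequality of Lemma 2.5 implies

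$$\operatorname{Var}_u\sqrt h\le\mathbb E_u\big(\sqrt h-\sqrt{\mathbb E_uh}\big)^2\le\operatorname{Ent}_uh.$$

By Lemma 2.2 and (12),

$$\mathbb ED_k^2\le2\sum_u(\mu Q_\sigma^k)_u\,e_u\le2(1-\delta/2)^{2k}\sum_u\mu_ue_u.$$

The triangle inequality in $L^2$ gives $\mathbb E(\sum_kD_k)^2\le8\delta^{-2}\sum_u\mu_ue_u$. Averaging (14) over $y$ now yields

$$\sum_y\mu_y\operatorname{Ent}^\sigma a_y\le\big(2+32\,\delta^{-2}\ln(e/\delta)\big)\sum_u\mu_ue_u\le C\sum_u\mu_ue_u. \tag{15}$$

*Step 3: induction.* We show that $\operatorname{Ent}^\sigma h\le C\sum_{u\text{ free}}e_u$ for every pinning, by induction on the number of free nodes. With no free node, both sides vanish. Otherwise, condition on $T(y)$ for a free node $y$. The chain rule for entropy and the induction hypothesis give

$$\operatorname{Ent}^\sigma h\le\operatorname{Ent}^\sigma a_y+C\sum_{u\text{ free},\,u\ne y}e_u.$$

Averaging over $y\sim\mu$ and using (15),

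$$\operatorname{Ent}^\sigma h\le C\sum_u\mu_ue_u+C\sum_u(1-\mu_u)e_u=C\sum_ue_u.$$

The empty pinning gives (11).

*Step 4: mixing.* Entropy is convex, and $\operatorname{Ent}(\mathbb E_uh)=\operatorname{Ent}h-\mathbb E\operatorname{Ent}_uh$. So (11) implies

$$\operatorname{Ent}(Hh)\le\frac1n\sum_u\operatorname{Ent}(\mathbb E_uh)\le\Big(1-\frac1{Cn}\Big)\operatorname{Ent}h.$$

By reversibility, each step contracts relative entropy with respect to $\pi$ by this factor.

In the first $\lceil n\ln(2n/\epsilon)\rceil$ steps, all nodes are picked, except with probability at most $\epsilon/2$. Condition on a sequence of picks that includes every node. For the chain to end at $T$, the last update of each $u$ must choose $T(u)$. Whatever happened earlier, that choice has probability at most $P(u,T(u))/\delta$. By (1), the conditional probability of ending at $T$ is at most $\delta^{-n}\pi_T$.

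The conditional law thus has relative entropy at most $n\ln(1/\delta)$. A further $\lceil Cn\ln(2n\ln(e/\delta)/\epsilon^2)\rceil$ steps reduce this to at most $\epsilon^2/2$. By Pinsker's inequality, the conditional variation distance is then at most $\epsilon/2$. Adding the exceptional probability completes the proof. □

## 3. RESULTS AND ANALYSIS

### 3.1. Explicit Bounds

The number $1/(1-\rho)$ is the spectral radius of $(I-Q)^{-1}$, whose row sums are the expected times for the walk to reach $r$. Theorem 2.4 therefore bounds $t_{\rm rel}$ by $13n$ times the largest of these hitting times. For Eulerian digraphs, in which every in-degree equals the corresponding out-degree, a standard Dirichlet form estimate gives an explicit bound. It also covers undirected graphs, with each edge replaced by two opposite edges.

**Corollary 3.1.** *Let $G$ be a connected Eulerian digraph with unit weights, in which every node is within undirected distance $L$ of the root. Then $t_{\rm rel}\le26\,n|E|L$, and $\tau_S(\epsilon)=O\big(n|E|L(n\ln n+\ln\epsilon^{-1})\big)$ for every $S$.*

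**Proof.** Take $g\ge0$ with $Qg=\rho g$ and $\max g=1$, and set $g_r=0$. Let $d_u$ be the in-degree of $u$. Then

$$(1-\rho)|E|\ge(1-\rho)\sum_ud_ug_u^2=\sum_{(v,u)\in E}g_u(g_u-g_v)=\frac12\sum_{(v,u)\in E}(g_u-g_v)^2\ge\frac1{2L}.$$

The second equality uses the Eulerian property. The last step is Cauchy–Schwarz along a shortest undirected path from $r$ to a node where $g=1$. Apply Theorem 2.4, noting that $\pi$ is uniform on at most $n^n$ trees. □

We can also identify conditions under which the bound stated in [17] holds and can be strengthened.

**Corollary 3.2.** *In the tumor model, suppose that each non-root state $u$ has at most $d$ candidate parents, that their frequencies are within a factor $\kappa$ of one another, and that at least one of them lies outside $K(u)$. Then*

$$\tau_S(\epsilon)=O\big(d\kappa\,n\phi\,(\ln\epsilon^{-1}+\ln\pi_S^{-1})\big).$$

*If $d$, $\kappa$ and $\phi$ are bounded, then $\tau_S(\epsilon)=O(n\ln(n/\epsilon))$ for every $S$.*

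**Proof.** The input is $\delta$-escaping with $\delta=1/(d\kappa\phi)$. Step 1 of the proof of Theorem 2.6, with the empty pinning, gives $\rho\le1-\delta$. Apply Theorems 2.4 and 2.6. □

Theorem 2.6 also applies to the random rooted spanning forests studied by Avena and Gaudillière [5]. These arise from any weighted digraph by adding a new root with an edge of weight $q>0$ to every node. If the original weighted in-degrees are at most $d$, the result is $q/(q+d)$-escaping.

### 3.2. Sharpness

Consider the cycle on $r,1,\dots,n$, with $n\ge2$ and edges in both directions. Let both $0$ and $n+1$ denote $r$. Put $a_k=P(k,k-1)$ and $b_k=P(k,k+1)=1-a_k$.

The trees are $T_0,\dots,T_n$. In $T_k$, each node $j\le k$ has parent $j-1$ and each node $j>k$ has parent $j+1$. Single-parent changes connect these trees in a path, as Rao and Raju observed (see [6, Lemma 10]). The chain moves from $T_{k-1}$ to $T_k$ with probability $a_k/n$, and back with probability $b_k/n$.

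**Theorem 3.3.** *(a) For all positive weights on this cycle, $t_{\rm rel}=n/(1-\rho)$. For each $n\ge2$, every $\rho\in(0,1)$ occurs.*

*(b) Let $n\ge64$ and $n^{-1/2}\le\beta\le1/2$, and take $a_k=(1+\beta)/2$ for all $k$. Then, for $S=T_0$,*

$$\tau_S(1/4)>\frac{n^2}{16\beta}\ge\frac1{128}\cdot\frac n{1-\rho}\,\ln\pi_S^{-1}.$$

**Proof.** (a) Given $h$, let $d_k=h(T_k)-h(T_{k-1})$ for $1\le k\le n$. Omitting terms whose indices are out of range,

$$n\,(Hh-h)(T_k)=a_{k+1}d_{k+1}-b_kd_k. \tag{16}$$

The $k$th successive difference of (16) is $a_{k+1}d_{k+1}+b_{k-1}d_{k-1}-d_k=((Q^{\mathsf T}-I)d)_k$. So $H$ acts on functions modulo constants as $I-(I-Q^{\mathsf T})/n$, and its second largest eigenvalue is $1-(1-\rho)/n$.

The radius $\rho$ is continuous in $(a_k)\in(0,1)^n$. It tends to $0$ when all $a_k\to1$, and to $1$ when $b_1,a_2\to1$. It therefore takes every intermediate value.

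(b) Write $a=(1+\beta)/2$, $b=1-a$ and $q=a/b$. The matrix $Q$ is similar to a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{ab}$. Hence $\rho\le2\sqrt{ab}\le1-\beta^2/2$. Also $\pi_{T_k}\propto q^k$ and $\ln q\le3\beta$, so

$$\ln\pi_S^{-1}\le3\beta n+\ln(n+1)\le3\beta n+\sqrt n\le4\beta n.$$

These two estimates give the second inequality.

For the first, take $h(T_k)=k+(b/\beta)q^{-k}$, for which $d_k=1-q^{-k}$. The expression (16) equals $\beta$ for $k<n$ and is negative for $k=n$. Let $I_t$ be the index of the tree at time $t$. For $t\le n^2/(16\beta)$,

$$\mathbb EI_t\le\frac b\beta+\frac{t\beta}n<\frac n{16}+\frac n{16}=\frac n8.$$

Thus $\Pr\{I_t\ge n/2\}<1/4$, whereas $\pi$ gives this event probability at least $1/2$. □

Part (a) shows that no bound on $t_{\rm rel}$ in terms of $n$ and $\rho$ can improve on Theorem 2.4 by more than a factor of 13. With the standard inequality $\max_S\tau_S(\epsilon)\ge(t_{\rm rel}-1)\ln(1/(2\epsilon))$ [14], it also shows that the term in $\ln\epsilon^{-1}$ is needed.

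Part (b) shows that the term in $\ln\pi_S^{-1}$ is needed. In particular, $\beta=1/2$ gives $\rho\le7/8$ and a mixing time of order $n^2$. So the hypothesis of Theorem 2.6 cannot be weakened to a bound on $\rho$.

### 3.3. Slow Mixing in the Tumor Model

We finish by showing that Theorem 2.2 of [17] fails without further hypotheses.

**Theorem 3.4.** *For every $k\ge1$, the tumor model has an input with $n=5k+3$ non-root states, copy numbers at most $4k+8$ and $\phi=1$, together with a tree $S$, such that*

$$\pi_S\ge3/10\qquad\text{and}\qquad\tau_S(1/4)>16^{k-1}.$$

*The frequencies of adjacent states differ by a factor of at most 2.*

**Proof.** Set all four priors to $1/4$, and take the states

$$(2,j)\ \ (2\le j\le k+2),\qquad(4,4),\quad(4,2k+4),\qquad(8,8+s)\ \ (0\le s\le4k).$$

Before normalization, give $(8,8+s)$ the frequency $g_s=2^{\min\{s,4k-s\}}$ and every other state the frequency $1$. Put $g_{-1}=g_{4k+1}=1$.

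There are no chromosome-loss edges, since all chromosome counts are even. The non-root states with two or four chromosomes have the same parents in every tree. The states with eight chromosomes form a bidirected path, entered at one end from $(4,4)$ and at the other from $(4,2k+4)$.

The trees are thus $T_0,\dots,T_{4k+1}$, where in $T_s$ exactly the first $s$ states of this path descend from $(4,4)$. A step of $H$ changes $s$ by at most one. The weight of $T_s$ contains each of $g_{-1},\dots,g_{4k+1}$ once, except for $g_{s-1}$ and $g_s$. Hence

$$\pi_{T_s}\propto\frac1{g_{s-1}g_s}.$$

This expression equals $1$ at $s=0$, equals $2^{1-2s}$ for $1\le s\le2k$, and is symmetric under $s\mapsto4k+1-s$. Its sum is at most $10/3$. So $S=T_0$ has $\pi_S\ge3/10$, and the trees with $s\ge2k+1$ have total probability $1/2$.

By stationarity, $H^t(S,T_{2k+1})\le\pi_{T_{2k+1}}/\pi_S=2^{1-4k}$ for every $t$. The chain must pass through $T_{2k+1}$ to reach any $s\ge2k+1$. It does so within $16^{k-1}$ steps with probability at most $1/8$. The variation distance is therefore at least $3/8$ throughout that period. □

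On these inputs the bound stated in [17] is $O(n)$. Each state has two neighbors, each of at most twice its frequency, so the 10% noise filter of [17] removes nothing. The family does require growing copy numbers and an exponentially wide range of frequencies. It refutes the general statement, but says nothing about the particular data sets analyzed there.

## 4. DISCUSSION

We have shown that parent resampling relaxes within a constant multiple of $1/(1-\rho)$ sweeps of $n$ steps on every weighted digraph reachable from its root, and that cycles need exactly $1/(1-\rho)$ sweeps. For $\delta$-escaping inputs with fixed $\delta$, a logarithmic number of sweeps suffices from any tree.

For phylogeny inference, this gives a run length that can be certified before sampling begins. The number $\rho$ is the leading eigenvalue of an $n\times n$ matrix, and $\pi_S$ follows from (1) because $Z=\det(I-Q)$ by the matrix-tree theorem. Theorem 3.4 shows why the frequencies must enter such a bound: well-populated states reached only through sparse ones can separate competing evolutionary histories by a bottleneck.

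Several questions remain. The best constant in the relaxation bound lies between 1 and 13, and we know of no input that needs more than 1. We have not shown that the dependence on $\delta$ in Theorem 2.6 is optimal. Finally, Theorem 2.4 is tight in the worst case for each $n\ge2$ and $\rho\in(0,1)$, but not on every input. For example, edges that lie in no tree can raise $\rho$ without affecting $H$, and should be deleted before the bound is applied.
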